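\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\def \E{\mathbb{E}}
\def \R{\mathbb{R}}
\def \Lc{{\cal L}}

\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{pro}{Proposition}
\newtheorem{hyp}{Assumption}

\newenvironment{pf}{\par\noindent{\bf Proof: }}{\hfill\mbox{$\diamond$}\par\medskip}

\title{Liquidity Management with Fixed Productive Assets and Secured Credit Line: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
We give a short proof of the main theorem of Pierre, Villeneuve and Warin on the dividend and liquidation policy of a firm with Brownian cash-flows, productive assets of fixed size and a secured credit line. One formula yields both the liquidation threshold and the dividend threshold, whether the value function is concave or convex-concave and whether or not early liquidation occurs. The marginal cost of credit is assumed to be at least the risk-free rate $r$, and the carry cost of cash may be any number in $(0,r]$. Convexity of the interest payment is not needed.\\

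\noindent{\it Keywords: Dividend policy, credit line, singular control, free boundary problem}\\
\noindent{\it JEL Classification numbers:} C61; G35.\\
\noindent{\it MSC Classification numbers:} 93E20; 91G50; 91G80.

\section{Introduction}

Cash reserves serve no purpose in the frictionless economy of Modigliani and Miller \cite{mm}. They matter once a firm cannot issue new shares, since every dividend then brings it closer to bankruptcy. Jeanblanc and Shiryaev \cite{js} and Radner and Shepp \cite{rs} showed that a profitable firm in this position retains its earnings up to a target and distributes the rest. Following Bolton, Chen and Wang \cite{bcw}, Pierre, Villeneuve and Warin \cite{pvw} gave the firm a costly credit line. Their main theorem, \cite[Theorem 1]{pvw}, solves the problem for productive assets of fixed size. When credit is expensive, the value function is convex for low equity and concave for high equity, and shareholders may close the firm while it is still solvent.

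The purpose of this paper is to prove that theorem more simply.\footnote{Statements and sections of \cite{pvw} are numbered as in its arXiv version. The extension to variable investment in Section 5 of that paper is not considered here.} The original proof solves a differential equation backward from a trial dividend threshold and studies, through a Wronskian, how the solution varies with this threshold. It then attaches a dividend threshold to each trial liquidation level and solves a second equation to obtain smooth fit. Three regimes are treated separately, and the construction takes eleven lemmas, three corollaries and three propositions.

Mathematically, this is a singular control problem for a one-dimensional diffusion, and short arguments are available when a single barrier is optimal. One takes the increasing solution $\psi$ of the associated differential equation that vanishes at zero, and puts the barrier where $\psi'$ is smallest. This method is found, under various assumptions, in Shreve, Lehoczky and Gaver \cite{slg}, Alvarez and Virtanen \cite{av} and Matom\"aki \cite{mat}. Saarinen \cite{saa} recently determined exactly when a single barrier is optimal, and \cite[Corollary 3.5]{saa} is a counterpart, for smooth drifts, of the concave case below. A single barrier cannot describe early liquidation. Policies with a second, lower threshold appear in Alvarez's model of harvesting with critical depensation \cite{alv} and in \cite[Example 6.3]{saa}.

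We borrow from this literature the verification argument, the minimization of $\psi'$ and the two identities \eqref{identities}, for which see \cite[Lemma 2.3]{saa}. The model and the form of its solution are due to \cite{pvw}. Our contribution is the way the thresholds are selected. We solve the equation forward from a trial liquidation level $y$, tangentially to the liquidation payoff, and we minimize the slope of the solution \emph{only over levels of equity at which the firm needs no debt}. The liquidation threshold is the first $y$ for which this minimum is at most one, and the dividend threshold is the minimizer. The existence of such a $y$ is immediate. Solutions with different initial data are never compared, and all regimes are obtained together. The construction takes three short lemmas and uses no result of \cite{pvw}.

Section 2 recalls the model. Section 3 proves the verification result and states the theorem. Section 4 constructs the solution of the free boundary problem and completes the proof.

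\section{The Model}

The firm of \cite{pvw} owns a productive asset of size one and cash reserves $M_t$. It is financed by equity, with book value $X_t$, and by an amount $L_t$ drawn on the credit line, so that
\[
1+M_t=X_t+L_t .
\]
The asset yields the cash-flow $\mu\,dt+\sigma\,dB_t$, where $\mu\in\R$, $\sigma>0$ and $B$ is a Brownian motion for a filtration satisfying the usual conditions. Shareholders discount at the rate $r>0$. Cash earns $r-\delta$, where $\delta\in(0,r]$, and the bank charges $\alpha(L_t)$ per unit of time.

\begin{hyp}\label{hyp1}
The function $\alpha$ is $C^1$ on $[0,\infty)$, with $\alpha(0)=0$ and $\alpha'\ge r$.
\end{hyp}

If $Z_t$ denotes the dividends paid up to time $t$, equity evolves as
\begin{equation}\label{dyn}
dX_t=D_t\,dt+\sigma\,dB_t-dZ_t,\qquad D_t=\mu+(r-\delta)M_t-\alpha(L_t).
\end{equation}

\begin{hyp}\label{hyp2}
Cash reserves stay nonnegative, and the firm is closed at time $\tau_0=\inf\{t\ge0,\ X_t\le0\}$.
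\end{hyp}

Accordingly, an admissible policy is a pair $\pi=(L,Z)$ of adapted right-continuous processes, with $Z$ nondecreasing and $Z_{0-}=0$, such that \eqref{dyn} has a solution up to $\tau_0$ with $L_t\ge0$, $M_t\ge0$ and $\Delta Z_t\le X_{t-}$. In particular $X\ge0$ up to and including $\tau_0$. Both controls may jump at time zero. For initial equity $X_{0-}=x\ge0$ and initial debt $L_{0-}=l\ge(1-x)^+$, the shareholders value is
\[
V^*(x,l)=\sup_\pi\ \E\left[\int_{[0,\tau_0]}e^{-rt}\,dZ_t\right],
\]
and we write $v^*(x)=V^*(x,(1-x)^+)$.

\begin{rem}
In \cite{pvw}, $\alpha$ is also assumed convex and the proof is written for $\delta=r$. We use neither restriction.
\end{rem}

\section{Model solution}

This section reduces the control problem to a free boundary problem and states the main result.

\subsection{Use of the credit line}

The constraints $L_t\ge0$ and $M_t\ge0$ amount to $L_t\ge(1-X_t)^+$. Since $\alpha'>r-\delta$, the drift $D_t$ is a decreasing function of $L_t$ for given $X_t$. Hence
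\begin{equation}\label{drift}
D_t\le m(X_t),\quad\text{where}\quad m(x)=\mu+(r-\delta)(x-1)^+-\alpha((1-x)^+),
\end{equation}
with equality when $L_t=(1-X_t)^+$. This inequality is all we need to know about the choice of debt. We set
\[
\Lc w=\frac{\sigma^2}{2}w''+mw'-rw,\qquad g(x)=m(x)-rx .
\]
Thus $g$ is the image of the identity function under $\Lc$. We have $g'(x)=\alpha'(1-x)-r$ for $x<1$, and therefore
\begin{equation}\label{shapeg}
\begin{gathered}
g'\ge0\ \text{ on }[0,1),\qquad g'=-\delta\ \text{ on }(1,\infty),\\
g(0)=\mu-\alpha(1),\qquad g(1)=\mu-r .
\end{gathered}
\end{equation}

\subsection{Characterization of the shareholders value}

For $0\le a<b$, let $\pi_{a,b}$ be the following policy. Debt is always $L_t=(1-X_t)^+$. If $x\le a$, the firm pays out $x$ at once and closes. Otherwise it pays $(x-b)^+$ at time zero, and then pays just enough to reflect $X$ downward at $b$. When $X$ reaches $a$, it pays out $a$ and closes.

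We use two classical facts from stochastic calculus. First, a stochastic differential equation with Lipschitz coefficients, reflected at the end point of a half-line, has a unique strong solution, whose reflection term is continuous and grows only at that end point (Tanaka \cite{tan}). The function $m$, extended by $m(0)$ to negative arguments, is Lipschitz, so $\pi_{a,b}$ is well defined and admissible. Second, It\^o's formula for semimartingales remains valid for a $C^1$ function whose derivative is locally absolutely continuous (Protter \cite[Section IV.7]{pro}).

The next proposition is the usual verification argument. At a corner of $w'$, the symbol $w''$ stands for the right derivative.

\begin{pro}\label{verif}
Let $w\in C^1([0,\infty))$ have a bounded and piecewise $C^1$ derivative, and suppose that
\begin{equation}\label{super}
w(0)=0,\qquad w'\ge1,\qquad \Lc w\le0 .
\end{equation}
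Then $V^*(x,l)\le w(x)$. If in addition, for some $0\le a<b$,
\begin{equation}\label{fb}
w(x)=x\ \text{ on }[0,a],\qquad \Lc w=0\ \text{ on }(a,b],\qquad w'=1\ \text{ on }[b,\infty),
\end{equation}
then $V^*(x,l)=w(x)$ and $\pi_{a,b}$ is optimal.
\end{pro}

\begin{pf}
Take an admissible policy, let $Z^c$ be the continuous part of $Z$, and put $T=t\wedge\tau_0$. It\^o's formula gives
\begin{equation}\label{ito}
e^{-rT}w(X_T)+\int_{[0,T]}e^{-rs}dZ_s=w(x)+\sigma\int_0^Te^{-rs}w'(X_{s-})\,dB_s-R_T,
\end{equation}
where
\[
\begin{split}
R_T={}&\int_0^Te^{-rs}\big[(m(X_s)-D_s)\,w'(X_s)-\Lc w(X_s)\big]ds\\
&+\int_0^Te^{-rs}\big(w'(X_s)-1\big)dZ^c_s
+\sum_{0\le s\le T}e^{-rs}\int_{X_s}^{X_{s-}}\big(w'(u)-1\big)du .
\end{split}
\]
By \eqref{drift} and \eqref{super}, $R_T\ge0$ and $w(X_T)\ge0$. The stochastic integral has mean zero because its integrand is bounded. We take expectations in \eqref{ito} and let $t\to\infty$. By monotone convergence, the policy is worth at most $w(x)$.

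Now assume \eqref{fb} and follow $\pi_{a,b}$. Before $\tau_0$ we have $X_s\in(a,b]$ and $D_s=m(X_s)$. The process $Z^c$ grows only at $b$. Every jump of $X$ takes place within $[b,\infty)$ or within $[0,a]$, where $w$ has slope one. Hence $R_T=0$. Moreover, $X_T=0$ if $\tau_0\le t$ and $X_T\le b$ otherwise, so the first term of \eqref{ito} lies between $0$ and $e^{-rt}w(b)$. The same passage to the limit shows that $\pi_{a,b}$ is worth exactly $w(x)$.
\end{pf}

\subsection{Optimal dividend and liquidation policies}

We can now state the result, with the convention $\sup\emptyset=0$.

\begin{theo}\label{main}
Let Assumptions \ref{hyp1} and \ref{hyp2} hold, and let $\delta\in(0,r]$.

If $\mu\le r$, immediate liquidation is optimal and $v^*(x)=x$.

If $\mu>r$, then $v^*$ is $C^1$ and strictly increasing, the thresholds
\begin{equation}\label{thresholds}
a=\sup\{x>0,\ v^*(x)=x\},\qquad b=\inf\{x>a,\ (v^*)'(x)=1\}
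\end{equation}
satisfy $0\le a<1<b<1+(\mu-r)/\delta$, and $\pi_{a,b}$ is optimal. That is, the firm is liquidated when equity is at or below $a$, and everything above $b$ is distributed. Furthermore:
\begin{itemize}
\item if $\mu\ge\alpha(1)$, then $a=0$ and $v^*$ is concave;
\item if $\mu<\alpha(1)$, there is $c\in(a,1)$ such that $v^*$ is convex on $[0,c]$, strictly so on $[a,c]$, and concave on $[c,\infty)$.
\end{itemize}
\end{theo}

This contains the three assertions of \cite[Theorem 1]{pvw}. The last two are stated there without the condition $\mu>r$, but for $\mu\le r$ they reduce to the first. Indeed, the identity function is both convex and concave, and the thresholds defined there degenerate to a dividend threshold $0$ or a liquidation threshold $+\infty$.

The dividing line between the two shapes has a simple meaning. The number $\mu-\alpha(1)$ is the expected profit rate of a firm that has exhausted its credit line, and the value function has a strictly convex part precisely when $\mu>r$ and this rate is negative.

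\section{Solution of the free boundary problem}

If $\mu\le r$, then $g\le g(1)\le0$ by \eqref{shapeg}, so $w(x)=x$ satisfies \eqref{super}. Thus $v^*(x)\le x$, and immediate liquidation attains this bound.

From now on $\mu>r$. We denote by
\[
\bar x=1+\frac{\mu-r}{\delta}
\]
the zero of $g$ in $(1,\infty)$.

\subsection{The Cauchy problem at a trial liquidation level}

For $y\in[0,1]$, let $\psi_y\in C^2([0,\infty))$ be the solution of the linear problem
\begin{equation}\label{cauchy}
\Lc\psi_y=0,\qquad \psi_y(y)=y,\qquad \psi_y'(y)=1 .
\end{equation}
If $\Phi$ is a fundamental matrix of the equation, then $(\psi_y(x),\psi_y'(x))^\top=\Phi(x)\Phi(y)^{-1}(y,1)^\top$. In particular, $\psi_y'(x)$ is jointly continuous in $(x,y)$. Let
\[
\rho(x)=\exp\left(\frac{2}{\sigma^2}\int_0^xm(u)\,du\right).
\]

\begin{lem}\label{lemsign}
We have $\psi_y'>0$ on $[y,\infty)$. The function $\rho\psi_y''$ is nonincreasing on $[y,1]$ and strictly increasing on $[1,\infty)$.
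\end{lem}

\begin{pf}
Since $m$ is $C^1$ away from $1$, the equation can be differentiated there. The equation and its derivative read
\begin{equation}\label{identities}
\frac{\sigma^2}{2}(\rho\psi_y')'=r\rho\,\psi_y,\qquad
\frac{\sigma^2}{2}(\rho\psi_y'')'=-g'\rho\,\psi_y'\quad(x\ne1).
\end{equation}
If $\psi_y'$ had a first zero $z>y$, then $\psi_y$ would be nonnegative on $[y,z]$, and the first identity would give $\rho(z)\psi_y'(z)\ge\rho(y)>0$, which is absurd. So $\psi_y'>0$ on $[y,\infty)$. The second identity and \eqref{shapeg} give the remaining claim.
\end{pf}

\subsection{Choice of the two thresholds}

Define
\begin{equation}\label{choice}
k(y)=\min_{1\le x\le\bar x}\psi_y'(x),\qquad
a=\min\{y\in[0,1],\ k(y)\le1\},\qquad
h=\frac{\psi_a}{k(a)},
\end{equation}
and let $b$ be the smallest minimizer of $h'$ on $[1,\bar x]$. These definitions make sense because $k$ is continuous and positive, and $k(1)\le\psi_1'(1)=1$. We shall see at the end that $a$ and $b$ are the thresholds \eqref{thresholds}.

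If $a>0$, continuity forces $k(a)=1$, so that $h=\psi_a$. If $a=0$, then $h(0)=0$ and $h'(0)=1/k(0)\ge1$. In both cases,
\begin{equation}\label{bc}
h(a)=a,\qquad h'(b)=1,\qquad h'(a)\ge1\ \text{ with equality if }a>0 .
\end{equation}
Lemma \ref{lemsign} applies to $h$, which is a positive multiple of $\psi_a$.

\begin{lem}\label{lemfit}
We have $a<1<b<\bar x$ and $h'>1$ on $(a,b)$. Moreover, $h''<0$ on $[1,b)$ and $h''(b)=0$.
\end{lem}

\begin{pf}
Suppose that $h''(1)\ge0$. By Lemma \ref{lemsign}, the minimum of $\rho h''$ on $[a,\infty)$ is attained at $1$, so $h$ is convex there. Then \eqref{bc} forces $h'=1$ on $[a,b]$, whence $h(1)=h'(1)=1$. The equation now gives $\frac{\sigma^2}{2}h''(1)=r-\mu<0$, a contradiction. Therefore $h''(1)<0$, and $1$ does not minimize $h'$ on $[1,\bar x]$. It follows that $b>1$ and $h'(1)>1$, and then $a\ne1$ by \eqref{bc}.

On $[1,b)$, the inequality $h'>1$ holds by the choice of $b$. Let $x\in(a,1)$, and recall that $\rho h''$ is nonincreasing on $[a,1]$. If $h''(x)>0$, then $h''>0$ on $[a,x]$, so $h'(x)>h'(a)\ge1$. If $h''(x)\le0$, then $h''\le0$ on $[x,1]$, so $h'(x)\ge h'(1)>1$. Thus $h'>1$ on $(a,b)$.

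Consequently $h(b)>b$ and $h''(b)\le0$, and the equation at $b$ gives
\begin{equation}\label{atb}
g(b)=r\,(h(b)-b)-\frac{\sigma^2}{2}h''(b)>0 .
\end{equation}
Hence $b\ne\bar x$. So $b$ is an interior minimizer of $h'$, and $h''(b)=0$. Finally, $h''<0$ on $[1,b)$ because $\rho h''$ is strictly increasing on $[1,b]$.
\end{pf}

\subsection{Shape and optimality of the solution}

The two regimes of Theorem \ref{main} correspond to the sign of $g(a)$.

\begin{lem}\label{lemshape}
If $\mu\ge\alpha(1)$, then $a=0$ and $h''\le0$ on $[0,b]$. If $\mu<\alpha(1)$, then $g(a)<0$ and there is $c\in(a,1)$ such that $h''>0$ on $[a,c)$ and $h''\le0$ on $[c,b]$.
\end{lem}

\begin{pf}
Lemma \ref{lemfit} gives the sign of $h''$ on $[1,b]$, and \eqref{cauchy} gives $\frac{\sigma^2}{2}h''(a)=-g(a)/k(a)$.

If $g(a)\ge0$, then $h''\le0$ on $[a,1]$ by Lemma \ref{lemsign}. Hence $h'(a)\ge h'(1)>1$, so $a=0$ by \eqref{bc}, and $g(0)\ge0$.

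If $g(a)<0$, then $g(0)<0$ by \eqref{shapeg}, and $h''(a)>0>h''(1)$. Let $c$ be the first zero of $h''$ in $(a,1)$. Then $h''>0$ on $[a,c)$, and $h''\le0$ on $[c,1]$ by Lemma \ref{lemsign}.

Since $g(0)=\mu-\alpha(1)$, these two cases are exactly those of the statement.
\end{pf}

\noindent{\bf Proof of Theorem \ref{main}:}
The case $\mu\le r$ was settled above. For $\mu>r$, set
\[
w(x)=\left\{\begin{array}{ll}
x&\text{for }0\le x<a,\\
h(x)&\text{for }a\le x\le b,\\
h(b)+x-b&\text{for }x>b.
\end{array}\right.
\]
By \eqref{bc} and Lemma \ref{lemfit}, $w$ is $C^1$ on $[0,\infty)$ and $C^2$ on $[a,\infty)$, $w(0)=0$, $w'$ is bounded, $w'\ge1$, and \eqref{fb} holds. It remains to check the sign of $\Lc w$ outside $[a,b]$. If $a>0$, we are in the second case of Lemma \ref{lemshape}, so
\[
\Lc w(x)=g(x)\le g(a)<0\qquad\text{for }0\le x<a .
\]
By \eqref{atb} with $h''(b)=0$,
\[
\Lc w(x)=g(x)-r\,(h(b)-b)=g(x)-g(b)<0\qquad\text{for }x>b .
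\]
Proposition \ref{verif} shows that $v^*=w$ and that $\pi_{a,b}$ is optimal.

Since $w'>1$ on $(a,b)$ and $w'=1$ on $[b,\infty)$, we have $w(x)=x$ if and only if $x\le a$, and $b$ is the first point beyond $a$ at which $w'=1$. This proves \eqref{thresholds}, and the bounds on $a$ and $b$ are those of Lemma \ref{lemfit}. Finally, $w$ is $C^1$ and is affine on each side of $[a,b]$, so Lemma \ref{lemshape} gives the assertions on its shape.
\hfill$\diamond$

\begin{rem}
For $\mu>r$, formula \eqref{choice} shows that shareholders close a solvent firm, that is $a>0$, if and only if $\psi_0'>1$ on the whole of $[1,\bar x]$. This test plays the role of the condition $w_{b_0}'(0)<1$ in \cite[Section 4]{pvw}.
\end{rem}

\end{document}
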